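# Survivor Selection Without Multiplicity for Any Definition of Good

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel adaptive survivor selection (PASS) controls the expected rate at which good systems are eliminated, with the aim of escaping the cost of multiplicity. We determine that cost when "good" is an arbitrary function of the unknown performances of all $k$ systems. Suppose that each clearly inferior system can be shown to be inferior by examining $r$ systems, whose identities are unknown. Then $O(\log(r/\alpha))$ simulation runs per system, on average, suffice to retain each good system and eliminate each clearly inferior one with probability at least $1-\alpha$. This bound does not involve $k$ and is optimal. The procedure uses $O(r\log^2k)$ parallel rounds and requires neither normality nor independence across systems. Screening under $L$ definitions of good at once costs order $\log\log L$ runs per system, which is also optimal. By contrast, any procedure that keeps its contenders synchronized needs order $\log k$.

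**Keywords:** ranking and selection • screening • false elimination rate • parallel simulation • sample complexity

## 1. Introduction

We consider screening $k$ simulated systems when $k$ is very large. Pei, Nelson and Hunter (2022) propose judging a screening procedure by its *expected false elimination rate* (EFER). They argue that this criterion escapes multiplicity, and that it extends to many definitions of a good system.

When good means "better than a known standard," both points are immediate, because each system can be tested separately. The difficulty is that the standard usually depends on the other systems. A system may be eliminated because some competitor appears to beat it, and that competitor is chosen from $k$ noisy estimates. With bounded effort per system, a fixed fraction of those estimates is badly wrong, and one wrong estimate can eliminate every good system. Multiplicity thus returns through the search for evidence, even though the guarantee is marginal.

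We show that this multiplicity can be removed. The effort is governed by the number $r$ of *witnesses* needed to rule out one system. For the best mean, Pareto optimality, constrained optimality and local optimality, $r=2$. For scalar output with variance $\sigma^2$ and tolerance $\delta$, our worst-case results are as follows.

| Task | Replications per system, in units of $\sigma^2/\delta^2$ |
|---|---|
| Rate control, any definition with $r$ witnesses | $\Theta(\log(r/\alpha))$ |
| Rate control, $L$ definitions at once ($r\ge2$ and $\alpha$ fixed) | $\Theta(\log\log L)$ |
| Rate control with synchronized contenders | $\Omega(\log k)$ |
| Family-wise control | $\Omega(\log k)$ |

Our procedure, *quota-PASS*, limits how often an estimate may be used as evidence before its system is simulated again. A wrong estimate can then mislead only a few decisions. An independent audit catches these, and they are few enough to be retried cheaply.

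Section 2 reviews earlier work, and Section 3 gives the model. Section 4 presents quota-PASS and the main theorem. Section 5 treats many definitions of good, Section 6 gives lower bounds, and Section 7 concludes. The remaining proofs are in the appendices.

## 2. Background

Pei et al. (2022) compare each contender with the average of the survivors, in a procedure called bi-PASS. Their finite-sample theorems concern synchronized normal systems with equal means and a common variance, and they do not bound the simulation effort. Zhao and Eckman (2026) treat arbitrary definitions of good. We use their acceptable regions and their system-wise guarantee. Their procedures rest on a confidence region for the whole configuration, and the product regions that they develop divide the allowed error among the systems.

The factor $\log k$ has been removed for particular goals. Even-Dar et al. (2006) and Zhong and Hong (2022) select one near-best system with $O(k)$ effort, and Kalyanakrishnan and Stone (2010) select $b$ systems with $O(k\log(b/\alpha))$ effort. Aronow et al. (2026) and Yao et al. (2026) determine the instance-wise cost of finding a unique best system, which we do not improve. Jamieson and Jain (2018) control error rates against a known standard. The Pareto-set bounds of Auer et al. (2016) and Kone et al. (2023) are family-wise and contain $\log k$.

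The closest general result comes from noisy computation. Kenyon and King (1994) evaluate *one* disjunctive normal form of width $r$ on $k$ noisy bits with $O(k\log(r/\alpha))$ queries. Screening requires $k$ such evaluations, each of which may depend on every input. Our main theorem shows that all $k$ together can be done within the same order of effort.

Several tools are borrowed. Our witness weights are a metric version of fractional certificates (Aaronson 2008, Tal 2013). Karnin (2016) separates exploration from verification, and doubling the attention paid to failed cases resembles the reweighting of Clarkson (1995). Our lower bounds adapt the method of revealing free information of Feige et al. (1994) and Gu et al. (2025).

## 3. Preliminaries

System $j$ has unknown performance $\mu_j\in\mathbb R^d$. We write $\mu=(\mu_1,\dots,\mu_k)$, and $\|\cdot\|$ is the maximum norm. A *definition of good* is any collection of known sets $A_1,\dots,A_k$ of configurations. The good systems are $\mathcal G=\{i:\mu\in A_i\}$. If a procedure returns the set $Q$ and $\mathcal G\neq\emptyset$, then
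$$\mathrm{EFER}=1-\mathrm E|\mathcal G\cap Q|/|\mathcal G|.$$
Eliminating each good system with probability at most $\alpha$ gives $\mathrm{EFER}\le\alpha$.

Fix $\alpha\in(0,1/2]$, $r\ge1$ and a tolerance $\delta>0$, and put $h=\delta/4$.

**Assumption 1.** *Simulation proceeds in rounds of runs. A run of system $j$ returns a vector in $\mathbb R^d$. Given the history before a round, the runs of any one system in that round are independent, and each coordinate of each run is within $h$ of its true value with probability at least $7/8$.*

Dependence across systems, such as common random numbers, is unrestricted. For means of outputs with variances at most $\sigma^2$, the average of $\lceil128\sigma^2/\delta^2\rceil$ replications is a run, by Chebyshev's inequality. For normal output with unknown, unequal variances, the two-stage estimator of Stein (1945) is a run.

For $w\in[0,1]^k$ and a set $B$ of systems, write $w(B)=\sum_{j\in B}w_j$.

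**Definition 1.** A *certificate* for system $i$ is a pair $(c,w)$, where $c$ is a configuration, $w\in[0,1]^k$, $\sum_jw_j\le r$, and
$$w\big(\{j:\|x_j-c_j\|>\delta\}\big)\ge1\quad\text{for every }x\in A_i.\tag{1}$$
System $i$ is *$(\delta,r)$-inferior* if $(\mu,w)$ is a certificate for $i$ for some $w$.

With zero-one weights, this says that $i$ cannot become good while some set of at most $r$ systems stays within $\delta$ of its true performance. Being inferior is preserved when $\delta$ decreases or $r$ increases. Here are the main examples.

1. **Pairwise definitions.** Suppose that $i$ is not good whenever another system beats it. If some $j$ still beats $i$ after both are moved by up to $\delta$, take $w_i=w_j=1$, so $r=2$. This covers the best mean, Pareto and cone dominance, the best feasible system, and the best system in a neighborhood. Transitivity is not needed.

2. **The $b$th best mean as the standard.** Suppose that $b+e$ means exceed $\mu_i+2\delta$. Put weight $1$ on $i$ and $1/(e+1)$ on each of those systems. For $i$ to become good, either $i$ or at least $e+1$ of the others must move by more than $\delta$. Taking $e=0$ gives $r=b+1$. Taking $e=b$ gives $r=3$ for every $b$.

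3. **Convex regions.** Suppose that all configurations lie in a cube of side $\rho$, that $A_i$ is convex, and that $\mu$ is at distance at least $2\delta$ from $A_i$. Some linear functional of unit $\ell_1$ norm separates $\mu$ from $A_i$ by $2\delta$. Let $v_j$ be its mass on system $j$. For $x\in A_i$, the set in (1) with $c=\mu$ has $v$-mass at least $\delta/\rho$. Hence $w_j=\min\{1,\rho v_j/\delta\}$ gives $r=\rho/\delta$.

4. **Arbitrary regions.** If $\mu$ is at distance more than $\delta$ from $A_i$, then $w\equiv1$ gives $r=k$.

Throughout, constants in $O(\cdot)$ are absolute, and choices among certificates follow a fixed measurable rule.

## 4. Theoretical Framework for Quota-PASS

### 4.1. The Procedure

Set
$$\eta=\Big(\frac{\alpha}{10^4r^2}\Big)^2,\qquad m=\Big\lceil\tfrac52\log\frac d\eta\Big\rceil,\qquad n=\Big\lceil12r\log\frac1\eta\Big\rceil.$$
A *batch* is $m$ runs. An *estimate of order $t$* of $\mu_j$ is the coordinatewise median of $tm$ fresh runs. It is *accurate* if it is within $h$ of $\mu_j$. By Chernoff's bound, conditionally on the past,
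$$\Pr\{\text{an estimate of order }t\text{ is inaccurate}\}\le d\,(\sqrt7/4)^{tm}\le\eta^t.\tag{2}$$

For each system $j$, the master keeps a level $t_j$, recorded estimates of orders $1,\dots,t_j$, and a load $\lambda_j$. It uses a quota $K\ge1$, and in this section $K=r$.

- System $j$ is *exhausted* if $\lambda_j\ge K2^{t_j}$.
- To *refresh* $j$ is to increase $t_j$ by one and record an estimate of the new order.
- System $j$ *contradicts* $(c,w)$ if one of its recorded estimates is more than $h$ from $c_j$.
- A certificate is a *candidate* if its weight on contradicting systems is at most $1/16$.
- A candidate is *available* if its weight on exhausted systems is at most $1/16$.
- To *issue* $(c,w)$ is to add $w_j$ to $\lambda_j$ for every $j$. The same certificate may be issued repeatedly.

Recorded estimates are never discarded, so the set of candidates only shrinks.

**Algorithm 1** (Quota-PASS Master Loop)

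1. Record an estimate of order 1 for every system. Set all levels to 1 and all loads to 0. Declare every system *open*, and set the phase to $s=0$.
2. Let $N_s$ be the number of open systems. If $N_s=0$, stop. If $\sum_{u=1}^s2^uN_u>k/n$, *abort*, retaining all open systems.
3. Call an open system *short* if it has received fewer than $2^s$ certificates in this phase. While some short system has an available candidate, issue one to it.
4. Retain and close each short system that has no candidate. If a short system remains, refresh all exhausted systems in one round and return to Step 3.
5. Audit all open systems. Eliminate and close those whose audit passes. Increase $s$ by one and return to Step 2.

**Algorithm 2** (Audit in Phase $s$)

1. For each open system, choose uniformly one certificate $(c,w)$ from the $2^s$ that it received. Make $n_s=n(s+1)$ independent draws, each equal to $j$ with probability $w_j/r$ and blank with the remaining probability.
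2. In one round, obtain a single estimate $y_j$ of order $s+1$ for each system $j$ that was drawn. All audits share these estimates, and they are not recorded.
3. A draw $j$ is a *mismatch* if $\|y_j-c_j\|>3h$. An audit passes if it has at most $n_s/(2r)$ mismatches.

### 4.2. EFER and Effort

**Theorem 1.** *Let Assumption 1 hold. For every $k$, every definition of good and every configuration, quota-PASS has the following properties.*

*(a) Each good system is eliminated with probability at most $\alpha$. In particular, $\mathrm{EFER}\le\alpha$.*

*(b) Each $(\delta,r)$-inferior system is eliminated with probability at least $1-\alpha$.*

*(c) On every sample path, it uses at most $6km=O(k\log(rd/\alpha))$ runs.*

*(d) On every sample path, it uses at most $18r\log_2^2(2k)$ rounds.*

Call a certificate $(c,w)$ *sound* if $w(\{j:\|\mu_j-c_j\|>2h\})\le1/4$. The first lemma shows that few unsound certificates are ever issued, however the master searches for them.

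**Lemma 1.** *Let $K\ge1$ and $\eta\le1/4$. Suppose that only available candidates are issued and only exhausted systems are refreshed. Then the number $U$ of unsound certificates issued, counted with repetition, satisfies $\mathrm EU\le48K\eta k$. If the total weight issued is $\Lambda$, the refreshes use at most $5\Lambda/(4K)$ batches.*

**Proof.** An unsound certificate has weight more than $1/4$ on systems with $\|\mu_j-c_j\|>2h$. When it is issued, more than $1/8$ of this weight lies on systems that neither contradict it nor are exhausted. The latest estimate of such a system is within $h$ of $c_j$, so it is inaccurate.

The total weight placed on $j$ while it is at level $t$ and not exhausted is at most $K2^t+1\le\frac32K2^t$. Let $I_{jt}$ indicate that an estimate of order $t$ is recorded for $j$ and is inaccurate. On every sample path,
$$\frac U8\le\sum_{j=1}^k\sum_{t\ge1}\frac32K2^tI_{jt}.$$
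By (2), $\mathrm EU\le12Kk\sum_{t\ge1}(2\eta)^t\le48K\eta k$.

A system that reaches level $t\ge2$ has load at least $K2^{t-1}$. Its refreshes use $2+\dots+t\le\frac542^{t-1}$ batches. Summing over systems proves the second claim. ∎

**Lemma 2.** *Condition on the history and on the certificate chosen for the audit of system $i$ in phase $s$. Let $\varepsilon_s=2n\eta(2\eta)^s$. If $i$ is good, the audit passes with probability at most $\varepsilon_s$. If the certificate is sound, the audit fails with probability at most $\varepsilon_s$.*

**Proof.** Except with probability $n_s\eta^{s+1}$, all estimates used by this audit are accurate. In that case a draw with $\|\mu_j-c_j\|>4h$ is a mismatch, and a draw with $\|\mu_j-c_j\|\le2h$ is not.

If $i$ is good, apply (1) with $x=\mu$. Each draw has $\|\mu_j-c_j\|>4h$ with probability at least $1/r$. By Chernoff's bound, at most $n_s/(2r)$ such draws occur with probability at most $e^{-n_s/(8r)}$.

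If the certificate is sound, each draw has $\|\mu_j-c_j\|>2h$ with probability at most $1/(4r)$. More than $n_s/(2r)$ such draws occur with probability at most $e^{-n_s/(12r)}$.

Both bounds are at most $\eta^{s+1}$, and $(1+n_s)\eta^{s+1}\le\varepsilon_s$. ∎

**Proof of Theorem 1.** We have $n\le13r\log(1/\eta)$ and $\log^2(1/\eta)\le2.2\,\eta^{-1/2}$. Therefore
$$16n^2\eta\le0.6\,\alpha.\tag{3}$$

*(a)* By Lemma 2, a good system is eliminated with probability at most $\sum_s\varepsilon_s\le4n\eta\le\alpha$.

*(b)* We first bound the probability of aborting. Set $N_s=0$ for phases that are not reached, and let $U_s$ count the unsound certificates issued in phase $s$. Each audit chooses uniformly among $2^s$ certificates, so Lemma 2 gives
$$\mathrm EN_{s+1}\le2^{-s}\,\mathrm EU_s+\varepsilon_sk.\tag{4}$$
Multiply by $2^{s+1}$ and sum. By Lemma 1 and $n\ge12r$,
$$\mathrm E\sum_{s\ge1}2^sN_s\le96r\eta k+8n\eta k\le16n\eta k.$$
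By Markov's inequality, the procedure aborts with probability at most $16n^2\eta$.

Now let $(\mu,w)$ be a certificate for $i$. System $j$ contradicts it only if one of its recorded estimates is inaccurate, which has probability at most $\sum_t\eta^t\le2\eta$. By Markov's inequality,
$$\Pr\{(\mu,w)\text{ ever fails to be a candidate}\}\le32r\eta.\tag{5}$$
The procedure terminates, by part (d). It retains $i$ only if it aborts or $i$ has no candidate. By (3) and (5), this has probability at most $\alpha$.

*(c)* The abort rule ensures that $\sum_{s\ge1}2^sN_s\le k/n$ over the phases that are executed. The batches are therefore used as follows.

- Initialization uses $k$, and the audit in phase 0 uses at most $k$.
- At most $k+k/n\le1.1k$ certificates are issued, so refreshes use at most $1.4k$ by Lemma 1.
- The later audits use at most $\sum_{s\ge1}n(s+1)^2N_s\le\frac94k$, because $(s+1)^2\le\frac942^s$.

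The total is less than $6k$.

*(d)* At most $\log_2(2k)$ phases are executed. No load exceeds $2k$, so each system is refreshed at most $\log_2(2k)$ times.

Consider the $a$th refresh round of a phase. At that time some short system has a candidate $(c,w)$. At each of the first $a$ refresh rounds of the phase, this system was short and $(c,w)$ was a candidate. It must have been unavailable each time, so each of these rounds refreshed a set of $w$-weight more than $1/16$. Hence $a/16\le r\log_2(2k)$.

Including initialization and audits, the number of rounds is at most $1+\log_2(2k)\,[1+16r\log_2(2k)]\le18r\log_2^2(2k)$. ∎

**Remark 1.** With $p$ workers and runs of unit length, the simulation time is at most $6km/p+18r\log_2^2(2k)$. Each round waits for a prescribed set of runs, so completion times that depend on the output cause no bias.

**Remark 2.** The master may restrict its search to any fixed family of certificates. Part (b) then applies when that family contains $(\mu,w)$. For the best mean, let $I_j$ be the interval of points within $h$ of all recorded estimates of $j$. A pair $(i,j)$ with nonempty intervals gives a candidate exactly when $\max I_j>\min I_i+2\delta$. The master needs only the largest right endpoint among all systems and among those not exhausted. These two scalars play the role of the adaptive standard.

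### 4.3. Unlimited Horizons and Unequal Gaps

In this section the performances are means of outputs with variances at most $\sigma^2$, and $\delta\le\sigma$. The first corollary gives, for any definition of good, the two properties that PASS has with a known standard.

**Corollary 1.** *There is a procedure, taking no tolerance as input, that eliminates each good system with probability at most $\alpha$ over an infinite horizon. It almost surely eliminates every $i$ for which $\mu$ is outside the closure of $A_i$. For every $\delta$, each $(\delta,r)$-inferior system is eliminated with probability at least $1-\alpha$ within*
$$O\Big(\frac{k\sigma^2}{\delta^2}\log\frac{rd\log(4\sigma/\delta)}{\alpha}\Big)$$
*replications.*

**Proof.** For $l=1,2,\dots$, apply Theorem 1 to all systems with tolerance $\sigma2^{-l}$, weight $rl$ and level $\alpha/(2l^2)$, and make eliminations permanent. The levels sum to less than $\alpha$. If $\mu$ is outside the closure of $A_i$, then $i$ is inferior in every sufficiently late stage, by Example 4. The effort bound follows by summing up to the first $l$ with $\sigma2^{-l}\le\delta$. ∎

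Quota-PASS may simulate an eliminated system because it is a witness against another. For the best mean, the $b$th best mean and Pareto optimality, the witnesses against a system can be chosen among the good systems. Very poor systems can then be dropped early.

Let $\Delta_i$ be the supremum of the $\epsilon$ for which $i$ is $(\epsilon,r)$-inferior with weights supported on $i$ and at most $r$ good systems. Set $\Delta_i=0$ if there is no such $\epsilon$. In the three cases just named, $\Delta_i$ is at least half the usual optimality gap of a system that is not good. Define
$$D_i=\min\{\max(\Delta_i,\delta),\sigma\},\qquad H=\sum_i\sigma^2/D_i^2,\qquad g=|\{i:\Delta_i\le\delta\}|.$$

**Corollary 2.** *(a) With $O(H\log\frac{rd\sigma}{\alpha\delta})$ expected replications, one can retain each good system, and eliminate each system with $\Delta_i>\delta$, with probability at least $1-\alpha$.*

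*(b) With $O(H\log\frac{(g+1)rd\sigma}{\alpha\delta})$ expected replications, one can make all these decisions simultaneously correct with probability at least $1-\alpha$. The value of $g$ need not be known.*

The proof is in Appendix A. For these definitions, even a family-wise guarantee pays only for the number of nearly good systems.

## 5. Many Definitions of Good

A single experiment may have to serve many decision makers, constraint levels or sets of benchmarks. Suppose that $L$ definitions of good are fixed in advance, and that a survivor set is required for each. There are now $kL$ decisions but only $k$ systems to simulate. Multiplicity reappears, at a doubly logarithmic rate.

**Theorem 2.** *Let Assumption 1 hold. For any $L\ge2$ definitions of good, there is a procedure that returns $L$ survivor sets, each satisfying parts (a) and (b) of Theorem 1 for its own definition. Its expected number of runs is*
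$$O\Big(kr\log\frac{rd\log(2L)}{\alpha}\Big).$$

The proof, in Appendix B, rests on a dichotomy. If the evidence for a decision can be spread over many systems, a small random sample of systems audits it, and one sample serves all such decisions. Otherwise, every candidate relies on a small set of systems. One more pass over all systems then estimates that set accurately with high probability.

## 6. Lower Bounds

Here $d=1$, replications are independent and normal with known variance $\sigma^2$, and $\delta\le\sigma$. Procedures may be randomized and fully sequential, and they terminate almost surely.

Say that a procedure *controls both rates* if, in every configuration, $\mathrm{EFER}\le\alpha$ and the expected surviving fraction of the systems more than $2\delta$ below the standard is at most $\alpha$. This asks less than Theorem 1 delivers. A procedure is *synchronized* if each step takes one replication from every contender and none from eliminated systems.

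**Theorem 3.** *There are absolute constants $c,\alpha_0,k_0>0$ with the following property. If $\alpha\le\alpha_0$, each procedure below has a configuration in which its expected number of replications is at least $c\,\phi\,k\sigma^2/\delta^2$.*

*(a) The standard is the $b$th best mean, $1\le b\le k/2$, and the procedure controls both rates. Here $\phi=\log(b/\alpha)$.*

*(b) The standard is the best mean, $k\ge k_0$, and the procedure is synchronized and controls both rates. Here $\phi=\log k$.*

*(c) The standard is the best mean. In every configuration, with probability at least $1-\alpha$, the procedure retains all good systems and eliminates all those more than $2\delta$ below the standard. Here $\phi=\log g$, in a configuration with $g$ good systems, for any $k_0\le g\le k/2$.*

*(d) The procedure has the guarantees of Theorem 2 with $r=2$, for a suitable family of at most $L$ definitions, where $k_0\le L\le2^{k-1}$. Here $\phi=\log\log L$.*

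The proof is in Appendix C. Part (a) matches Theorem 1 with $r=b+1$, and part (d) matches the dependence of Theorem 2 on $L$. Part (b) applies to synchronized bi-PASS with any boundary and any estimated standard. By parts (b) and (c), bounded effort per system in all configurations requires both a rate guarantee and unsynchronized sampling.

## 7. Concluding Remarks

Rate control removes the dependence of the effort per system on $k$ for every definition of good with a bounded number of witnesses. The remaining cost is logarithmic in that number and doubly logarithmic in the number of definitions.

The results have limits. Theorem 1 may leave an expected fraction $\alpha$ of the inferior systems, and Corollary 2(b) removes all of them only under its additional structure. The constants are large, and we report no experiments. We bound simulation effort and rounds, but the master's search for candidates may be hard for arbitrary regions. Finally, we do not know whether the leading factor $r$ is necessary in Theorem 1(d) or in Theorem 2.

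## Appendix A. Proof of Corollary 2

To apply Theorem 1 to a set $Q$ of survivors alone, project each $A_i$ onto the coordinates in $Q$. Good systems remain good, and certificates supported in $Q$ remain certificates.

*(a)* Apply Theorem 1 to the survivors with tolerances $2^l\delta$, for $l=\lfloor\log_2(\sigma/\delta)\rfloor,\dots,0$. Use the level $a=\alpha(\delta/\sigma)^3/(4r)$ in each stage. There are at most $2\sigma/\delta$ stages, so each good system is eliminated with probability at most $\alpha(\delta/\sigma)^2/(2r)$.

Suppose that $\Delta_i>\delta$, and consider the first stage whose tolerance is less than $\Delta_i$. That tolerance is at least $D_i/2$. System $i$ survives this stage only if one of its at most $r$ good witnesses was eliminated earlier, or if the stage errs. This has probability at most $\alpha(\delta/\sigma)^2$.

A stage with tolerance $\epsilon$ costs $O(\sigma^2\epsilon^{-2}\log(rd/a))$ per survivor. The stages up to the one just considered thus charge $O(\sigma^2D_i^{-2}\log(rd/a))$ to system $i$. The later stages charge it $O(\log(rd/a))$ in expectation. If $\Delta_i\le\delta$, then $D_i=\delta$ and the first bound covers all stages. Summing over $i$ proves (a).

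*(b)* Make independent attempts with guesses $\gamma_0=\lceil rd\sigma/(\alpha\delta)\rceil$ and $\gamma_{u+1}=\gamma_u^2$. An attempt with guess $\gamma$ first runs part (a) on all systems at level $\beta=\alpha/(100\gamma^2)$. In steps $t=1,2,\dots$, it then applies Theorem 1 to the survivors with tolerance $\delta$ and level $\beta4^{-t}$.

Accept the survivors after a step that began with at most $4\gamma$ systems. Abandon the attempt after any other step that fails to halve their number. Part (a) leaves at most $H\delta^2/\sigma^2$ systems in expectation, so an attempt has expected cost $O(H\log\gamma)$.

An attempt eliminates each good system with probability at most $2\beta$. If $|\mathcal G|\le8\gamma$, it accepts an incorrect set with probability at most $16\gamma\beta+4\gamma\beta$. If $|\mathcal G|>8\gamma$, acceptance requires eliminating half of $\mathcal G$, which has probability at most $4\beta$. The total error is therefore at most $\sum_u\alpha/(5\gamma_u)\le\alpha$.

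Finally, let $\gamma\ge g$. Abandonment requires that a good system be eliminated, or that the survivors of some step with $\Delta_i>\delta$ exceed a quarter of the systems entering it. By Markov's inequality, this has probability at most $2\gamma\beta+\sum_t4\beta4^{-t}\le1/4$. The cost bound only doubles between attempts, so the expected total is $O(H\log(\gamma_0+g))$. ∎

## Appendix B. Proof of Theorem 2

Call a pair consisting of a system and a definition a *question*. There are $M=kL$ questions $i$, each with a region $A_i$. The proof of Theorem 1 uses no link between question $i$ and system $i$, so that theorem applies to any $k$ or fewer questions. Set
$$S=\lceil\log_2(2L)\rceil,\quad\eta=\Big(\frac{\alpha}{10^6r^2S^3}\Big)^2,\quad\ell=\Big\lceil96S^3\log\frac1\eta\Big\rceil,\quad\pi=S^{-2},\quad K=r\ell L,$$
and define $m$ from this $\eta$ as before.

**Stages.** There are $\lceil16r\rceil$ stages. Each question has a set $P_i$ of systems, initially empty. A stage begins by resetting levels and loads, recording a new estimate of order 1 for every system, and opening all undecided questions. Estimates recorded in earlier stages still count as contradictions.

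In phase $s=0,\dots,S-1$, each open question requests $2^s$ *bundles* of $\ell$ certificates. A bundle is built one certificate at a time. A system is *crowded* if the weights already stored in that bundle sum to at least 1 on it. A candidate is *spread* if its weight on crowded systems is at most $1/16$. There are three cases.

- If a spread candidate $(c,w)$ is available, issue it. Store $(c,\tilde w)$ in the bundle, where $\tilde w$ is $w$ set to zero on $P_i$ and on the crowded systems.
- If spread candidates exist but none is available, refresh the exhausted systems and try again. After finitely many refreshes, no system is exhausted.
- If there is no spread candidate, add the crowded systems to $P_i$ and *defer* the question to the next stage.

A bundle stores weight at most 2 on any system. A deferral adds at most $r\ell$ systems to $P_i$, all of them new.

Each question that is still open then chooses one of its bundles uniformly. Sample each system independently with probability $\pi$, and obtain an unrecorded estimate $y_j$ of order $S$ for each sampled system. The question is decided by elimination if
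$$Z=\frac1{\ell\pi}\sum_{(c,\tilde w)\text{ in the bundle}}\tilde w\big(\{\text{sampled }j:\|y_j-c_j\|>3h\}\big)\le\frac12.$$

Let $N_{s+1}$ count the questions that remain open after phase $s$. Abort the whole procedure as soon as $\sum_{u\ge1}2^uN_u>M$ within a stage. Otherwise $N_S\le M2^{-S}\le k$, and we decide these $N_S$ questions by a fresh application of Theorem 1 at level $\alpha/2$. Questions left undecided after an abort or after the last stage are decided by retention.

**Effort.** A stage requests at most $2M$ bundles, so it issues weight at most $2M\ell r=2Kk$. By Lemma 1, its refreshes use at most $2.5k$ batches. Its audits use at most $S\cdot\pi k\cdot S=k$ batches in expectation. Each stage thus costs $O(km)$ expected runs, which gives the stated bound.

**Audits.** Condition on the history and the chosen bundle. Define $Z_t$ in the same way as $Z$, with the condition $\|\mu_j-c_j\|>t$. Define $V$ in the same way, with the condition that $y_j$ is inaccurate. Then
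$$Z_{4h}-V\le Z\le Z_{2h}+V,\qquad\Pr\{V\ge1/8\}\le8r\eta^S.$$
Each $Z_t$ is a sum over systems of independent terms in $[0,2/(\ell\pi)]$. Chernoff's bounds give:

- if $\mathrm EZ_{4h}\ge7/8$, then $\Pr\{Z_{4h}\le5/8\}\le e^{-\ell\pi/56}\le\eta^S$;
- if $\mathrm EZ_{2h}\le1/4$, then $\Pr\{Z_{2h}\ge3/8\}\le e^{-\ell\pi/96}\le\eta^S$.

In the first case, elimination has probability at most $9r\eta^S$. In the second case, which holds if all certificates issued for the bundle are sound, failure to eliminate has probability at most $9r\eta^S$.

**Good questions.** The systems added to $P_i$ are determined before the next stage begins. Their new estimates of order 1 are therefore all accurate, except with probability $r\ell\eta$. Suppose that this holds for every deferral so far. Then each $j\in P_i$ with $\|\mu_j-c_j\|>4h$ contradicts $(c,w)$.

By (1), $w$ has weight at least 1 on $\{j:\|\mu_j-c_j\|>4h\}$. Passing to $\tilde w$ removes at most $1/16$ of this weight on $P_i$, and at most $1/16$ on crowded systems. Hence $\mathrm EZ_{4h}\ge7/8$. Apart from the call to Theorem 1, each stage contributes at most $r\ell\eta+9rS\eta^S\le10r\ell\eta$ to the error probability.

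**Inferior questions.** The argument for (4), with Lemma 1, gives in each stage
$$\mathrm E\sum_{s=1}^S2^sN_s\le96K\eta k+2^{S+1}\cdot9r\eta^SM\le100r\ell\eta M.$$
A stage therefore aborts with probability at most $100r\ell\eta$. As in (5), a true certificate $(\mu,w)$ remains a candidate throughout, except with probability $32r\eta\lceil16r\rceil$.

While it is a candidate, each deferral adds a new set of $w$-weight more than $1/16$ to $P_i$. The question is thus deferred fewer than $16r$ times. Unless the procedure aborts, the question is decided by elimination in an audit or is passed to Theorem 1.

Each question is passed to Theorem 1 at most once. For both kinds of question, the error probability is at most $\alpha/2+17r\cdot132r\ell\eta$. This is at most $\alpha$, because $\ell\le97S^3\eta^{-1/2}$. ∎

## Appendix C. Proof of Theorem 3

**Lemma 3.** *Consider $N$ systems, and let $b\le N/2$, $|u-v|=3\delta$ and $\tau=\lfloor\sigma^2\log b/(9\delta^2)\rfloor$. Let $B$ be a uniformly random set of $b$ systems, and let $J$ be uniform in $B$. Under $\mathsf P$, the means are $u$ on $B$ and $v$ elsewhere. Under $\mathsf P'$, the mean of $J$ is changed to $v$.*

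*Let $R$ be the complete record of a procedure that is not told $B$ or $J$ and takes at most $N\tau/16$ replications. As $b\to\infty$, uniformly in the other quantities, the total variation distance between the laws under $\mathsf P$ and $\mathsf P'$ is $o(1)$ for $R$, and at most $3/4+o(1)$ for $(R,B)$.*

**Proof.** Let $F_u$ and $F_v$ be the laws of a block of $\tau$ replications, and let $\kappa=9\delta^2\tau/\sigma^2\le\log b$. Under $F_v$, the variable $\log(dF_u/dF_v)$ is $\mathrm N(-\kappa/2,\kappa)$. Let $F_*$ be $F_v$ conditioned on this variable being at least $-\kappa/2$. Then, as measures,
$$F_v\ge\tfrac12F_*,\qquad F_u\ge qF_*,\qquad q=1/(2\sqrt b).$$
We can therefore generate each system's first block as follows. Independently *mask* the system, with probability $1/2$ if its mean is $v$ and $q$ if its mean is $u$. Draw its block from $F_*$ if it is masked, and from the appropriate residual law otherwise.

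Reveal all first blocks, the masked set, and the means of the unmasked systems. When the procedure requests replication $\tau+1$ of a masked system, reveal that mean too. This happens at most $N/16$ times, and $R$ can be simulated from the revealed information.

Call a system's mean, together with its membership in $B$, its *label*. Given the initial information, the labels of the masked systems are exchangeable. We may thus put those labels in a uniformly random list and hand them out as they are requested. The remaining labels are assigned in index order at the end.

To form the list, *mark* each masked label independently with probability $1/2$. List the marked labels in random order, followed by the others in random order. The number marked is stochastically at least $\mathrm{Bin}(N-b,1/4)$. Except with probability $e^{-N/64}$, it is at least $N/16$, and then only marked labels are requested.

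Call a label *exposed* if it is unmasked or marked. Let $X_u$ and $X_v$ count the exposed labels with means $u$ and $v$. Given these counts, their division into unmasked and marked labels has the same law under $\mathsf P$ and $\mathsf P'$, and the unmasked positions are uniformly random. Outside the exceptional event, $R$ is therefore generated from $(X_u,X_v)$ by the same random rule under both measures. The two laws of $(X_u,X_v)$ are
$$\mathrm{Bin}(b,1-\tfrac q2)\otimes\mathrm{Bin}(N-b,\tfrac34)\quad\text{and}\quad\mathrm{Bin}(b-1,1-\tfrac q2)\otimes\mathrm{Bin}(N-b+1,\tfrac34).$$
By unimodality, adding one trial changes a binomial law in total variation by at most its largest point probability. These two laws are thus at distance $O((bq)^{-1/2}+N^{-1/2})=o(1)$. This proves the first claim.

Under $\mathsf P'$, the label of $J$ is unexposed with probability $1/4$. Condition on this event. An exposed label then belongs to $B$ exactly when its mean is $u$, and the other $b-X_u$ members of $B$ are uniformly placed among the unexposed labels. The same is true under $\mathsf P$. Outside the exceptional event, $(R,B)$ is again generated from $(X_u,X_v)$ by a common rule. The conditional law of the counts is $\mathrm{Bin}(b-1,1-q/2)\otimes\mathrm{Bin}(N-b,3/4)$, which is within $o(1)$ of their law under $\mathsf P$. This proves the second claim. ∎

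We apply the lemma by stopping a procedure when it would exceed the stated budget. For large $b$, we have $\tau\ge\sigma^2\log b/(18\delta^2)$. The constants $\alpha_0$ and $k_0$ are chosen so that the $o(1)$ terms below are small.

**Part (a).** First suppose that $b\ge\alpha^{-1/2}$, so that $\log b\ge\frac13\log(b/\alpha)$. Take $N=k$, $u=3\delta$ and $v=0$. Under $\mathsf P'$ the standard is 0 and every system is good. At least $k/4$ systems are then eliminated with probability at most $4\alpha$. Under $\mathsf P$, at least $k/2$ systems lie $3\delta$ below the standard, so this event has probability at least $1-2\alpha$. By Lemma 3, the procedure exceeds $k\tau/16$ replications under $\mathsf P$ with probability at least $1-6\alpha-o(1)\ge1/2$.

Now suppose that $b<\alpha^{-1/2}$. Give $b$ systems mean $3\delta$ and the others mean 0. At least $k/4$ of the latter are each eliminated with probability at least $1/2$. If the mean of one such system $j$ is raised to $3\delta$, there are $b+1$ good systems. System $j$ is then eliminated with probability at most $(b+1)\alpha\le2\sqrt\alpha$.

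Let $T_j$ be the number of replications of $j$. The expected log-likelihood ratio of two configurations is at least the binary relative entropy between the probabilities that they give to any event determined at termination (Kaufmann et al. 2016, Lemma 1). Hence, in the original configuration,
$$\frac{9\delta^2}{2\sigma^2}\,\mathrm ET_j\ge\frac12\log\frac1{2\sqrt\alpha}-\log2\ge\frac18\log\frac1\alpha\ge\frac1{12}\log\frac b\alpha.$$
Summing over these $j$ proves (a).

**Part (b).** Let $\tau'=\lfloor\sigma^2\log k/(18\delta^2)\rfloor$. Compare the all-zero configuration with the mixture in which one uniformly chosen system has mean $3\delta$. For the first $\tau'$ replications of all systems, the chi-squared divergence of the mixture from the all-zero law is
$$(e^{9\delta^2\tau'/\sigma^2}-1)/k\le k^{-1/2}.$$
The total variation distance is thus at most $k^{-1/4}$.

All systems are good in the all-zero configuration. Under the mixture, the expected fraction eliminated in the first $\tau'$ steps is therefore at most $\alpha+k^{-1/4}$. The expected fraction eventually eliminated is at least $(1-\alpha)(1-1/k)$. In expectation, at least $k/2$ systems receive $\tau'$ or more replications.

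**Part (c).** Use Lemma 3 with $N=k$, $b=g$, $u=3\delta$ and $v=0$. Exactly $g$ systems survive with probability at least $1-\alpha$ under $\mathsf P$, and at most $\alpha$ under $\mathsf P'$. The budget $k\tau/16$ is therefore exceeded under $\mathsf P$ with probability at least $1-2\alpha-o(1)$.

**Part (d).** Let $b=\lfloor\frac12\log_2L\rfloor$, and form $\lfloor k/(2b+1)\rfloor$ groups. Each has a reference system and $2b$ numbered positions. Leftover systems are always good. For each set $B$ of $b$ positions, define a system to be good if its mean is at least those in positions $B$ of its own group. There are at most $4^b\le L$ such definitions.

Independently in each group, choose $B$ uniformly. Give mean 0 to the reference and to the positions in $B$, and mean $3\delta$ to the rest. Fix a group and apply Lemma 3 with $N=2b$, $u=0$ and $v=3\delta$. Output from all other systems acts as independent randomization.

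Consider the definition indexed by this group's $B$. Under $\mathsf P$, the reference is good and is retained with probability at least $1-\alpha$. Under $\mathsf P'$, it is $(\delta,2)$-inferior and is retained with probability at most $\alpha$. The event that it is retained within the budget is determined by $(R,B)$. Hence, under $\mathsf P$, the group receives more than $b\tau/8$ replications with probability at least $1/4-2\alpha-o(1)\ge1/8$.

Summing over the groups gives expected effort of order at least $k\tau$, and $\log b$ is of order $\log\log L$. ∎
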